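# A Monotone Quantity for GD Convergence

Claude

*Autonomous unpublished manuscript*

## 1 Overview

Edmonds's notes *The Gradient Independence Approach to GD Convergence* (v3, October 2026), cited below as [E], study a network in which only the middle matrix $W$ is trained. We take their main theorem to be the trajectory bootstrap [E, Thms 32 and 35]: if the Gram matrix $R$ starts with a large enough least eigenvalue, then that eigenvalue stays bounded below and the training error $\mathcal E$ decays exponentially.

We derive this from one observation. If $L$ is a Lipschitz constant of the Jacobian, then

$$\boxed{\ \Phi=\lambda_{\min}(R)-2L\sqrt{\mathcal E}\ \text{ never decreases once it is positive.}\ }$$

This holds for gradient flow and, with no error term, for discrete GD. The whole argument becomes

$$\boxed{\text{Gradient independence at }W_0}\ \xrightarrow{\ \S3,\ \S4.4\ }\ \boxed{\Phi_0>0}\ \xrightarrow{\ \S4.2\ }\ \boxed{\mathcal E_t\to0}$$

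| Step | In [E] | Here |
|---|---|---|
| Independence ⇒ initial floor | Thm 5 (sketch) | Proposition 2 for $M'\gtrsim D$; Appendix A for $MM'\gtrsim D$ |
| **Initial floor ⇒ convergence** | Thms 27, 28, 32, 35; Lemma 31; Prop. 34 | **Lemma 3, Theorem 4, Corollary 6** |
| Width | $MM'\approx D^{3/2}\sqrt{\log D}$ | $MM'\approx D^{3/2}$ (Corollary 7) |

**What is simpler.** The proof of the main theorem is §§4.1–4.3 and depends only on §2. It uses no stopping time, trapping ball, ODE comparison or descent lemma for $\mathcal E$. The movement bound is a by-product and plays no part in proving the floor.

**What is stronger.** The hypothesis involves no supremum along the trajectory, and its constant is optimal. Discrete GD needs the same hypothesis as the flow, whereas [E] loses a factor of two.

## 2 Setup and Notation

We keep the model of [E]. Unmarked norms are Euclidean or Frobenius, and $c,C$ denote positive absolute constants.

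- The features $x_1,\dots,x_D\in\mathbb R^M$ are unit vectors, the columns of $X$. Put $S=X^TX$ and $\mu=\max_{i\ne d}|S_{id}|$.
- The readout $f_3:\mathbb R^{M'}\to\mathbb R$ is $C^2$, with $H=\sup\|\nabla^2f_3\|_{\rm op}<\infty$.
- For $W\in\mathbb R^{M'\times M}$, the residuals are $e_d=f_3(Wx_d)-y_d^*$, and $\mathcal E=\|e\|^2$.
- The gradients $g_d=\nabla f_3(Wx_d)$ are the columns of $G$, and $\alpha_d=\|g_d\|^2$.
- The transposed Jacobian of $W\mapsto e$ is the map $Yv=\sum_dv_d\,g_dx_d^T$.
- $R=Y^TY=(G^TG)\odot S$. Its off-diagonal part is $O=R-\operatorname{diag}(\alpha_d)$, and $\ell_0=\lambda_{\min}(R_0)$.

Gradient flow is $\dot W=-2Ye$, and GD is $W_{t+1}=W_t-2\eta_tY_te_t$.

The probabilistic parts use two textbook facts (see Vershynin, *High-Dimensional Probability*, Ch. 4, and Boucheron–Lugosi–Massart, *Concentration Inequalities*, Ch. 5).

- **Nets.** The unit sphere of $\mathbb R^n$ has an $\varepsilon$-net of size at most $(1+2/\varepsilon)^n$. Maximizing over nets loses at most a factor 2, with $\varepsilon=\frac12$ for a seminorm and $\varepsilon=\frac14$ for a bilinear form or the absolute value of a quadratic form.
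- **Gaussian concentration.** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

## 3 Gradient Independence (The Initial Floor)

Here $X$ is fixed. We make the conditional sub-Gaussian hypothesis (I3) of [E, Def. 4] precise as follows. Appendix A discusses this reading.

**Definition 1 ($K$-Independence).** The gradients are *$K$-independent* if, for every $d$ and $a\in\mathbb R^{M'}$,
$$\mathbb E\big[e^{\langle a,g_d\rangle}\,\big|\,(g_i)_{i\ne d}\big]\le2e^{K^2\|a\|^2}.$$

Reveal the gradients in any fixed order, and let $a_d$ depend only on those revealed before $g_d$. Successive conditioning and Markov's inequality give, for any index set $I$ and any $\theta,u>0$,

$$\mathbb P\Big\{\sum_{d\in I}\langle a_d,g_d\rangle>\theta K^2\sum_{d\in I}\|a_d\|^2+\frac u\theta\Big\}\le2^{|I|}e^{-u}.\tag{1}$$

**Proposition 2 (Initial Floor).** *For $K$-independent gradients, with probability at least $1-2e^{-D}$,*
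$$\lambda_{\min}(R)\ge\alpha_{\min}-CK^2\mu\sqrt{D(D+M')}.$$

*Proof.* Assume $\mu>0$, since otherwise $O=0$. Let $v,w$ range over $\frac14$-nets of the unit spheres of $\mathbb R^D$ and $\mathbb R^{M'}$. Taking $a_d=v_dw$, $u=5(D+M')$ and $\theta=\sqrt u/K$ in (1) gives $\|G\|_{\rm op}\le CK\sqrt{D+M'}$, except with probability $e^{-D}$.

Next take $a_d=v_d\sum_{i<d}S_{id}v_ig_i$. Then $v^TOv=2\sum_d\langle a_d,g_d\rangle$ and $\sum_d\|a_d\|^2\le\mu^2\|G\|_{\rm op}^2$. Apply (1) to $\pm a_d$ with $u=5D$. Except with probability $e^{-D}$,
$$\|O\|_{\rm op}\le4\big(\theta K^2\mu^2\|G\|_{\rm op}^2+5D/\theta\big).$$
The choice $\theta=\sqrt D/(K^2\mu\sqrt{D+M'})$ finishes the proof. ∎

## 4 Along the Trajectory

### 4.1 The Jacobian is Lipschitz

Define
$$\chi=\max_{\|w\|=1}\Big(\sum_d\langle w,x_d\rangle^4\Big)^{1/2},\qquad L=H\chi.$$
Since $|\langle w,x_d\rangle|\le1$, we have $\chi\le\|X\|_{\rm op}$.

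**Lemma 3 (Jacobian Bound).** $\|Y(W)-Y(W')\|_{\rm op}\le L\|W-W'\|$.

*Proof.* For a matrix $U$ with rows $u_j$, the triangle inequality in $\mathbb R^D$ gives $(\sum_d\|Ux_d\|^4)^{1/2}\le\sum_j\chi\|u_j\|^2=\chi\|U\|^2$. So for unit $v$, Hölder's inequality with exponents $2,4,4$ gives
$$\langle U,(Y(W)-Y(W'))v\rangle\le H\sum_d|v_d|\,\|Ux_d\|\,\|(W-W')x_d\|\le H\chi\|U\|\,\|W-W'\|.\qquad∎$$

### 4.2 The monotone quantity

**Theorem 4 (Main Theorem).** *Suppose that*
$$\ell_*:=\ell_0-2L\sqrt{\mathcal E_0}>0.$$
*Run gradient flow, or GD with steps $0<\eta_t\le1/(2\lambda_{\max}(R_t))$. Then $\Phi$ is nondecreasing, and:*

1. *$\lambda_{\min}(R_t)\ge\ell_*$ for all $t$;*
2. *$\mathcal E_t\le e^{-4\ell_*t}\mathcal E_0$ for the flow, and $\mathcal E_{t+1}\le(1-2\eta_t\ell_*)^2\mathcal E_t$ for GD;*
3. *the trajectory has total length at most $\sqrt{\mathcal E_0/\ell_*}$.*

*Proof.* Put $r=\|e\|$ and $s=\min_{\|v\|=1}\|Yv\|$, so that $\Phi=s^2-2Lr$. By Lemma 3, $s$ is an $L$-Lipschitz function of $W$. Both dynamics are stationary where $r=0$, so assume $r>0$.

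**Flow.** We have $\dot r=-2\|Ye\|^2/r\le-s\|\dot W\|$. Also $s$ is locally Lipschitz in time, with $\dot s\ge-L\|\dot W\|$ almost everywhere. Hence
$$\dot\Phi=2s\dot s-2L\dot r\ge0.$$
Therefore $s^2\ge\ell_*$, and $-\dot r\ge\sqrt{\ell_*}\,\|\dot W\|\ge2\ell_*r$. Integrating gives (2) and (3). Finite length also shows that the flow exists for all time.

**GD.** Suppose $\Phi\ge\ell_*$ at the current iterate, and mark the next iterate with primes. The step has length $\delta=2\eta\|Ye\|$. The numbers $a=2\eta s^2$ and $b=2\eta\|Ye\|^2/r^2$ lie in $[0,1]$, so $s\delta=\sqrt{ab}\,r\le r$. Since $0\preceq I-2\eta R\preceq(1-a)I$,
$$\|(I-2\eta R)e\|^2\le(1-a)\,e^T(I-2\eta R)e=(1-a)(1-b)r^2\le(1-\sqrt{ab})^2r^2=(r-s\delta)^2.$$
By Taylor's formula and Lemma 3, $e'$ is within $L\delta^2/2$ of $(I-2\eta R)e$. Thus
$$r'\le r-s\delta+\tfrac L2\delta^2,\qquad s'\ge s-L\delta\ge(s^2-Lr)/s>0.$$
On substituting these bounds, every term containing $\delta$ cancels:
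$$\boxed{\ \Phi'\ \ge\ (s-L\delta)^2-2L\big(r-s\delta+\tfrac L2\delta^2\big)\ =\ \Phi.\ }$$
This proves (1) by induction. Finally, $(s-L\delta/2)^2\ge s^2-Lr\ge\ell_*$, so
$$r-r'\ge(s-L\delta/2)\,\delta\ge\sqrt{\ell_*}\,\delta\ge2\eta\ell_*r.$$
This gives (2), and summing over the steps gives (3). ∎

**Remark 5 (Sharpness and step size).** Take $D=M=M'=1$, $W_0=0$ and $e(w)=r+sw+Lw^2/2$ with $r,s,L>0$. Then $\Phi_0$ is the discriminant of this quadratic. If it is negative, no weight has zero error, so the constant 2 cannot be lowered.

An admissible constant step always exists. By Lemma 3, the length bound and induction, $\eta=\frac12\big(\|Y_0\|_{\rm op}+L\sqrt{\mathcal E_0/\ell_*}\big)^{-2}$ will do.

### 4.3 Recovering the bootstrap

The theorem of [E] is stated in terms of $\Gamma=\sup_t\|G_t\|_{\rm op}$ and $L_R=2H\Gamma\|X\|_{\rm op}$. Its GD steps satisfy $\eta\le1/\beta_t$ for a quantity $\beta_t\ge2\lambda_{\max}(R_t)$, so Theorem 4 allows them.

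**Corollary 6 (Theorems 32 and 35 of [E]).** *Suppose $\ell_0^{3/2}>\frac32L_R\sqrt{\mathcal E_0}$, and put $\ell_\infty=(\ell_0^{3/2}-\frac32L_R\sqrt{\mathcal E_0})^{2/3}$. Then conclusions (1)–(3) hold with $\ell_\infty$ in place of $\ell_*$, for both the flow and GD.*

*Proof.* At initialization $\ell_0\le R_{11}=\|g_1\|^2\le\Gamma^2$. Hence $u:=2L\sqrt{\mathcal E_0}/\ell_0\le L_R\sqrt{\mathcal E_0}/\ell_0^{3/2}<\frac23$, so $\ell_*=\ell_0(1-u)>0$. By Bernoulli's inequality,
$$\ell_*^{3/2}\ge\ell_0^{3/2}\big(1-\tfrac32u\big)\ge\ell_\infty^{3/2}.\qquad∎$$

For GD, [E] assumes the constant 3 in place of $\frac32$. It obtains the contraction factor $1-2\eta\ell_\infty$ in place of its square, and twice our length bound.

### 4.4 Width accounting

We take as hypotheses the scalings of $H$, $\mathcal E_0$ and $\ell_0$ used in [E, §7.4]. Constants $C_A$ depend only on $A$.

**Corollary 7 (Width $D^{3/2}$).** *Suppose $H\le A/\sqrt{M'}$ and $\mathcal E_0\le AD$.*

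*(a) If $\ell_0\ge1/A$ and $M'\ge16A^5\chi^2D$, then Theorem 4 applies with $\ell_*\ge\ell_0/2$.*

*(b) Suppose the initial gradients are $K$-independent given $X$, with $K^2\le A/M'$, and $M'\ge C_AD$. Outside an event of probability $2e^{-D}$, the bound $\alpha_{\min}\ge2/A$ implies $\ell_0\ge1/A$.*

*(c) If the features are independent and uniform on the sphere and $M\ge C\log D$, then $\chi^2\le C(1+D/M^2)$ with probability at least $1-2e^{-cM}$.*

*For such features, $M'\ge C_A(D+D^2/M^2)$ therefore suffices. At $M=\lceil\sqrt D\rceil$ this is*
$$\boxed{MM'=O(D^{3/2}).}$$

*Proof.* In (a), $2L\sqrt{\mathcal E_0}\le2A^{3/2}\chi\sqrt{D/M'}\le1/(2A)$. Part (b) is Proposition 2 with $\mu\le1$.

For (c), write $x_d=\gamma_d/\|\gamma_d\|$ with $\gamma_d$ standard Gaussian. Except with probability $e^{-cM}$, all $\|\gamma_d\|\ge\sqrt M/2$. For fixed unit $w$, the quantity $(\sum_d\langle w,\gamma_d\rangle^4)^{1/4}$ is 1-Lipschitz in $(\gamma_d)$ and has mean at most $(3D)^{1/4}$. It is thus at most $(3D)^{1/4}+2\sqrt M$ throughout a $\frac12$-net, except with probability $5^Me^{-2M}$. Hence $\sqrt\chi\le8+4(3D)^{1/4}/\sqrt M$. ∎

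**Remark 8 (A correction).** The count in [E, §7.4] uses $\Gamma\approx\sqrt{D/M'}$ at $M\approx\log D$ and $M'\gg D$. There this estimate contradicts $\Gamma^2\ge\ell_0$. With $H\asymp M'^{-1/2}$, $\mathcal E_0\asymp D$ and $\ell_0\asymp1$, the hypothesis of Corollary 6 in fact forces
$$M'\gtrsim D\|X\|_{\rm op}^2\ge\max(D,\ D^2/M).$$
So that hypothesis yields only $MM'\gtrsim D^2$. Using $\chi$ restores the exponent $3/2$, at a different aspect ratio. The display also shows that the bootstrap only operates when $M'\gtrsim D$, which is why the short Proposition 2 is enough for convergence.

## 5 Related Work and Positioning

**Borrowed ideas.** The quadratic $r-s\delta+L\delta^2/2$ and its discriminant come from Kantorovich's majorant analysis of Newton's method (see Ferreira–Svaiter, *Kantorovich's Majorants Principle for Newton's Method*). Polyak and Tremba (arXiv:1703.07810) use related estimates for Newton steps on underdetermined systems. Bounding length by the decrease of $\sqrt{\mathcal E}$ goes back to Łojasiewicz and Polyak (1963). Letting the floor decline as the error falls is the idea behind the ODE in [E].

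Our contribution is the observation that an ordinary gradient step, measured by its length, obeys Kantorovich's quadratic bound. The discriminant alone then carries the induction.

**The closest proofs.**

- **Oymak–Soltanolkotabi (arXiv:1812.10004, Thm 2.1)** use a Lipschitz Jacobian, two-sided spectral bounds on a ball, and a potential combining residual with distance. Lemma 3 follows the pattern of their Jacobian estimate in arXiv:1902.04674, with $\chi$ replacing $\|X\|_{\rm op}$.
- **Bartlett–Montanari–Rakhlin (arXiv:2103.09177, Thm 5.1)** give the shortest earlier argument we know. It treats the flow under $4L\sqrt{\mathcal E_0}<\ell_0$ by an exit time from a ball, as in Chizat–Oyallon–Bach (arXiv:1812.07956).
- **Chatterjee (arXiv:2203.16462)** traps the flow, and GD with small steps, under a local Polyak–Łojasiewicz inequality. **Dello Schiavo–Maas–Pedrotti (arXiv:2304.05239)** extend this to flows and proximal steps in metric spaces. Both cover more general losses than we do.
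- **Song, Ramezani-Kebrya, Pethick, Eftekhari and Cevher (arXiv:2111.01875)** use a trapping condition of the same shape as that of [E]. They obtain $\tilde O(D^{3/2})$ parameters for a different architecture and normalization.

Trapping arguments prove a floor inside a ball, then decay, then a length bound, and finally that the ball is never left. With radius $\rho$ and the uniform singular-value bound $\sqrt{\ell_0}-L\rho$, they need $\sqrt{\mathcal E_0}\le\rho(\sqrt{\ell_0}-L\rho)$, hence $4L\sqrt{\mathcal E_0}\le\ell_0$. This does not cover Corollary 6, whose hypothesis can be as weak as $3L\sqrt{\mathcal E_0}<\ell_0$.

## 6 What Is and Is Not Proved

**Proved:**

1. The main theorem of [E] in full, for the flow and for GD, under a weaker hypothesis.
2. Convergence at $MM'=O(D^{3/2})$ under the hypotheses of Corollary 7. For uniform features and $D^{1/3}\le M\le D$, this includes the condition $M'^2M\gtrsim D^3$ of [E].
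3. The static floor at $MM'\gtrsim D$ and $M'\gtrsim\log D$ (Appendix A).

**Not proved:**

1. That a particular readout satisfies the independence and scaling hypotheses. The width claim in [E] is also conditional.
2. Convergence at the aspect ratio $M\approx\log D$ of Remark 8, or the conjectured convergence at width $\Theta(D)$.
3. The displayed inequality of [E, Thm 5] verbatim. Ours has an additional term $(\log D)/M'$, which is absorbed when $M\le D$ and $M'\ge\log^2D$.

## A The Static Floor for Narrow Layers

Nothing above depends on this appendix. It supplies a complete proof of the linear-width floor that [E] sketches. We keep the suggestion in [E] of peeling by sparsity, but use only (1) in place of Hanson–Wright. Lattice rounding is a known substitute for nets (Feige–Ofek, 2005; Livshyts, arXiv:1811.07038), and the potential below is built from a Moreau envelope.

**Theorem 9 (Linear-Width Floor).** *Let $D\ge2$ and $M'\ge\log D$. For $K$-independent gradients, with probability at least $1-D^{-3}$,*
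$$O\succeq-T I,\qquad T=CK^2\big(\mu\sqrt{DM'}+\log D\big).$$

Suppose, for example, that $\mu=O(M^{-1/2})$ and the unit vectors $g_d/\|g_d\|$ are $K$-independent with $K^2=O(1/M')$. Applying the theorem to them gives, with $C'$ depending on the implied constants,
$$\lambda_{\min}(R)\ge\alpha_{\min}\Big(1-C'\sqrt{\frac D{MM'}}-C'\frac{\log D}{M'}\Big).$$

*Proof.* Assume $\mu>0$. By (1) and a net, $\max_d\|g_d\|\le CK\sqrt{M'}$ except with probability $D^{-3}/2$. Rescale so that this bound equals 1. We must show $O\succeq-C(K\mu\sqrt D+K^2\log D)I$.

**Rounding.** Since $O$ has zero diagonal, $v^TOv$ is affine in each coordinate. A vector of norm $\sqrt D$ can therefore be rounded to $\mathbb Z^D$, one coordinate at a time, without increasing the form. It suffices to prove
$$v^TOv\ge-CD\big(K\mu\sqrt D+K^2\log D\big)\quad\text{for all }v\in\mathbb Z^D\text{ with }\|v\|^2\le4D.\tag{2}$$
Given $v$, relabel so that $|v_1|\ge|v_2|\ge\cdots$, breaking ties by the original labels.

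**A penalty.** Put $\varepsilon=K/(\mu\sqrt D)$ and $\tau=96\mu^2D$. Define $\psi(h)=\phi(\|h\|^2)$, where $\phi(0)=0$ and $\phi'(y)=\min(\varepsilon y/\tau,1)$. Then $\psi$ is convex and $\|\nabla\psi(h)\|\le2\|h\|$. For $0\le w\le1$ and $\|a\|^2\le\tau$,
$$\psi(h)\ge w\|h\|^2-\frac{\tau w^2}{2\varepsilon},\tag{3}$$
$$\psi(h+a)\le\psi(h)+\langle\nabla\psi(h),a\rangle+12\|a\|^2\Big(\varepsilon+\frac{\psi(h+a)}\tau\Big).\tag{4}$$
Inequality (3) is a tangent line to $\phi$. For (4), the Hessian of $\psi$ at a point of squared norm $y$ is at most $6\phi'(y)I$. On the segment from $h$ to $h+a$ we have $y\le2y_1+2\tau$, where $y_1=\|h+a\|^2$. Hence
$$\phi'(y)\le2\phi'(y_1)+2\varepsilon\le4\varepsilon+4\phi(y_1)/\tau.$$
The last step uses $\phi'(y_1)\le\varepsilon$ if $y_1\le\tau$, and $y_1\phi'(y_1)\le2\phi(y_1)$ otherwise. Taylor's formula gives (4).

**A potential.** Put $Z_k=\sum_{i\le k}v_ig_ix_i^T$ and $c_k=1-\sum_{i\le k}v_i^2/(8D)\in[\frac12,1]$. Define
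$$F_k=\|Z_k\|^2-\min_B\Big\{\|Z_k-B\|^2+c_k\sum_{i>k}\psi(Bx_i)\Big\},$$
so that $F_0=0$ and $F_D=v^TRv$. Let $B$ be the unique minimizer for $F_{k-1}$, and put $h_i=Bx_i$. It satisfies
$$2(Z_{k-1}-B)=c_{k-1}\sum_{i\ge k}\nabla\psi(h_i)x_i^T.\tag{5}$$
In $F_k$, try the matrix $B+v_kg_kx_k^T$. This changes $h_i$ by $a_i=v_kS_{ik}g_k$. For $i>k$ we have $\|a_i\|^2\le\mu^2v_k^2\le\tau$, so (4) gives
$$c_k\psi(h_i+a_i)\le c_{k-1}\big(\psi(h_i)+\langle\nabla\psi(h_i),a_i\rangle\big)+12\varepsilon\mu^2v_k^2.$$
Sum over $i>k$ and use (5) multiplied by $x_k$. With $b_k=2h_k+c_{k-1}\nabla\psi(h_k)$, we get
$$F_k-F_{k-1}\ge v_k^2\alpha_k+v_k\langle b_k,g_k\rangle+\tfrac12\psi(h_k)-12\varepsilon\mu^2Dv_k^2.\tag{6}$$
Here $\|b_k\|\le4\|h_k\|$. Moreover, $b_k$ depends only on $g_1,\dots,g_{k-1}$ and on the first $k$ labels and values of $v$.

**The union bound.** For each power of two $n\le D$, let $I_n=[n,2n)\cap\{1,\dots,D\}$, $\Lambda_n=\log(eD/n)$ and $w_n=\min(\varepsilon\Lambda_n,1)$. Put $m=\max I_n$. Since $\sum_d|v_d|\le4D$, the number of possibilities for the first $m$ labels and values is at most
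$$\binom Dm2^m\binom{5D}m\le e^{10n\Lambda_n}.$$
For each possibility with $v_n\ne0$, apply (1) on $I_n$ to the vectors $-v_kb_k$, with $\theta=w_n/(32K^2v_n^2)$ and $u=16n\Lambda_n$. Since $n\Lambda_n\ge\log(eD)$, the total failure probability is at most $D^{-3}/2$. Otherwise, for every $v$ and $n$,
$$-\sum_{k\in I_n}v_k\langle b_k,g_k\rangle\le\frac{w_n}2\sum_{k\in I_n}\|h_k\|^2+CK^2nv_n^2\big(\varepsilon^{-1}+\log D\big).$$
This is trivially true when $v_n=0$.

Now sum (6), using (3) to absorb the terms $\|h_k\|^2$. Over powers of two, $\sum_nnv_n^2\le2\|v\|^2\le8D$ and $\sum_nnw_n^2\le C\varepsilon^2D$. Therefore
$$v^TOv\ge-CD\big(\varepsilon\mu^2D+K^2/\varepsilon+K^2\log D\big),$$
which is (2). ∎

The Gaussian process example in [E] has weakly correlated gradients, whose conditional means are unbounded. It reduces to the independent case.

**Corollary 10 (Correlated Gaussians).** *Let $D\ge2$ and $M'\ge\log D$. Suppose the $g_d$ are centered and jointly Gaussian, with $\mathbb Eg_dg_d^T=\sigma^2I$ and $\|\mathbb Eg_ig_d^T\|_{\rm op}\le\kappa\sigma^2$ for $i\ne d$, where $\kappa D\le1$. Take $T$ from Theorem 9 with $K=\sigma$. With probability at least $1-C/D$,*
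$$\lambda_{\min}(R)\ge\alpha_{\min}-2T-\kappa D\mu\sigma^2M'.$$

*Proof.* The joint covariance is at most $2\sigma^2I$. Add an independent centered Gaussian family to obtain a family $\gamma$ with covariance exactly $2\sigma^2I$. Then $\mathbb E[O(\gamma)\mid g]=O(g)-\mathbb EO(g)$.

The function $J(O)=(\lambda_{\max}(-O)-T)_+$ is convex. Jensen's inequality, Cauchy–Schwarz and Theorem 9 give
$$\mathbb EJ\big(O(g)-\mathbb EO(g)\big)\le\mathbb EJ(O(\gamma))\le\big(D^{-3}\,\mathbb E\|O(\gamma)\|^2\big)^{1/2}\le2\sigma^2\mu\sqrt{M'/D}\le CT/D.$$
Conclude by Markov's inequality and the row-sum bound $\|\mathbb EO(g)\|_{\rm op}\le\kappa D\mu\sigma^2M'$. ∎

**Remark 11 (On the reading of (I3)).** Beyond the Gaussian case, it is not enough to control fluctuations about the conditional mean. Let $D\ge4$ be even, and put $g_d=\xi_dg$, where $g$ is standard Gaussian and $\xi$ is an independent uniform sign vector with product 1. These gradients are isotropic and uncorrelated, and each is determined by the others. Yet $\operatorname{rank}R\le M$, so there is no floor when $D>M$. This is why Definition 1 is uncentered.
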